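\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{The Exact Range of Population Risks\\ Compatible with a Gibbs-Based BIC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the number of parameters $p$ is comparable to the number of samples $n$, the marginal likelihood (BIC) and the population risk (AIC) of the Gibbs algorithm can behave very differently, depending on the prior. We determine how far this mismatch can go in linear regression with Gaussian features, for arbitrary priors and every ratio $p/n$. Given the limiting BIC as a function of the noise level in the likelihood, we compute a set that must contain the population risk, and we construct priors attaining every point of that set. The main step is a sharp lower bound: at a given population risk, no prior produces a smaller Gibbs training loss than the uniform prior on a sphere. It follows that the isotropic Gaussian prior centered at the true parameter is either the best or the worst of all priors that share its BIC. When this prior is diffuse and the noise level is correctly specified, the compatible risks fill a bounded interval if $p/n<1$, and cover every value above the noise floor if $p/n\ge1$.
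\end{abstract}

\section{Introduction}

The Akaike Information Criterion (AIC) estimates the population risk of a model, and the Bayesian Information Criterion (BIC) approximates its marginal likelihood. In their classical forms, both are functions of the training loss, $p$ and $n$, so either can be computed from the other. No such conversion is available once $p$ grows in proportion to $n$, the regime in which the test loss can exhibit \emph{double-descent}~\cite{belkin}.

Chen, Bu and Wornell~\cite{cbw} define versions of both criteria for the Gibbs algorithm that remain meaningful in this regime. Their $\mathrm{AIC}^+$ is penalized by a symmetrized KL information, which equals the expected generalization error~\cite{aminian} and depends on the unknown data distribution. Their $\mathrm{BIC}^+$ is penalized by the KL divergence between posterior and prior, which depends only on the sample. In experiments on a random feature (RF) model, they find that the criteria disagree, that the two penalties can nevertheless follow similar trends, and that the prior has a strong influence. This raises the question of how much of the population risk could be recovered by making better use of the terms in the BIC.

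We answer this question for Gaussian features. We allow a criterion to use the ratio $p/n$, the true noise variance, and the BIC at \emph{every} noise level of the likelihood, which we call the BIC curve. Our results are as follows.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item We prove a sharp lower bound on the Gibbs training loss in terms of the population risk, with no assumption on the prior (Theorem~\ref{thm:train}). For $p/n<1$ and a correctly specified likelihood, it extends the classical penalty $p/n$ to a sharp upper bound $p/(n-p)$, valid for every prior that fits the data down to the noise level (Corollary~\ref{cor:aic}).
\item We characterize the attainable pairs of a smooth, strictly concave BIC curve and a continuous risk curve (Theorem~\ref{thm:main}). For each such BIC curve, this gives the best upper and lower bounds on the risk that can be derived from it.
\item We apply the characterization to the Gaussian prior used in~\cite{cbw} (Theorem~\ref{thm:gauss}). Its risk is always an extreme point of the compatible set. In the diffuse limit, that set becomes unbounded exactly at the interpolation threshold.
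\end{enumerate}

\paragraph{Related Work}
Disagreements between marginal likelihood and test performance are studied in~\cite{lotfi,hodgkinson,cbw}. In~\cite{multiple}, risk curves with prescribed ascents and descents are built by designing the feature distribution. Here the data distribution and the BIC curve are both fixed, and only the prior varies.

The closest results are generalization bounds computed from the prior distribution of the training loss. They include shell bounds~\cite{shell}, localized PAC-Bayes bounds~\cite{catoni}, and the low-temperature bound in~\cite{maurer}. Most recently, Maurer, Mirzaei and Pontil~\cite{mmp} bound the test error by integrating the Gibbs training error over higher temperatures. These upper bounds hold for far more general models than ours, but they do not identify the risks that are attainable with a given curve. We borrow two ideas from this literature: grouping hypotheses by population risk~\cite{haussler,shell}, and comparing Gibbs distributions at two temperatures~\cite{catoni}. Our construction uses the freezing transition of Derrida's random energy model~\cite{derrida}.

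In the proportional regime, Bayesian regression with a mismatched Gaussian prior is analyzed in~\cite{barbier}, and limits that hold across all convex penalties are given in~\cite{celentano,tan}. Trade-offs between training and test error appear in~\cite{muthukumar,memorize}. Our bounds are specific to the Gibbs algorithm, and they require neither convexity nor any product structure of the prior.

\section{Preliminaries}

The training set $S$ consists of $n$ independent samples from
\begin{equation}\label{equ:model}
y=x^\top w^*+\tau\epsilon,\qquad x\sim\cN(0,I_p),\quad \epsilon\sim\cN(0,1),
\end{equation}
where $x$ and $\epsilon$ are independent and $\tau>0$ is fixed. All limits are taken as $n\to\infty$ with $p/n\to r\in(0,\infty)$, and limits of random quantities are in probability. The prior $\pi=\pi_n$ is any probability measure on $\R^p$ that does not depend on $S$. Since $\pi$ and $w^*$ are arbitrary, a linear change of variables extends Theorems~\ref{thm:train} and~\ref{thm:main} to Gaussian features with any nonsingular covariance.

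The empirical and population risks are
\[
L_E(w)\triangleq\frac1{2n}\sum_{i=1}^n(y_i-x_i^\top w)^2,\qquad
L_P(w)=\frac{\tau^2+\rho(w)}2,\qquad \rho(w)\triangleq\|w-w^*\|^2 .
\]
We refer to $\rho(w)$ as the \emph{excess risk}.

\subsection{The Gibbs Algorithm and the BIC Curve}

Consider a Gaussian likelihood with variance $\sigma^2$, which may differ from $\tau^2$, and put $b=1/\sigma^2$. With the log-loss and $\beta=n$, as in~\cite{cbw}, the Gibbs algorithm draws $\hat W_b$ from
\[
P_b(dw)=e^{nF_S(b)-nbL_E(w)}\,\pi(dw),\qquad
F_S(b)\triangleq-\frac1n\log\int e^{-nbL_E(w)}\,\pi(dw).
\]
In particular $P_0=\pi$. The negative log marginal likelihood per sample is $F_S(b)+\frac12\log(2\pi\sigma^2)$. By~\cite[Proposition 2]{cbw}, it equals both $\mathrm{BIC}^-$ and the posterior mean of $\mathrm{BIC}^+$.

A sequence of priors has \emph{BIC curve} $F$ if $F_S(b)\to F(b)$ for every $b\ge0$. The prior is held fixed as $b$ varies. We call $F$ \emph{regular} if it is continuous and strictly concave on $[0,\infty)$, differentiable on $(0,\infty)$, and $F(0)=0$.

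The function $F_S$ is concave, with $F_S'(b)=\E_{P_b}L_E$. For a regular BIC curve, Chernoff's bound and the convergence of derivatives of concave functions therefore give, for $b>0$ and $a\ge0$,
\begin{equation}\label{equ:kappa}
L_E(\hat W_b)\to F'(b),\qquad
\frac1nD(P_b\|P_a)\to\kappa(a,b)\triangleq F(b)-F(a)-(b-a)F'(b).
\end{equation}
Thus the curve determines both terms of $\mathrm{BIC}^+$ at every noise level. The KL penalty is $\kappa(0,b)$.

\subsection{The Uniform Prior on a Sphere}

For $0\le t<\min\{1,\sqrt r\}$, let $q(t)\triangleq\tau^2t^2/(r-t^2)$. Given $b,\rho\ge0$, let $t=t(b,\rho)$ be the unique solution in this range of
\begin{equation}\label{equ:t}
\frac t{1-t}=b\,\big(\rho-q(t)\big),
\end{equation}
and define
\begin{equation}\label{equ:T}
\cT(b,\rho)\triangleq\frac{1-t}2\Big[\tau^2+\rho-t\big(\tau^2+q(t)\big)\Big].
\end{equation}
Both $t$ and $\cT$ are jointly continuous, and $t$ is strictly increasing in each argument when the other is positive. The two factors in~\eqref{equ:T} are positive and decrease with $t$. Hence, for $\rho>0$, the function $\cT(\cdot,\rho)$ decreases strictly from the population risk $\cT(0,\rho)=(\tau^2+\rho)/2$. For $b>0$, eliminating $\rho$ gives
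\begin{equation}\label{equ:T2}
2\cT(b,\rho)=\frac tb+\frac{\tau^2r(1-t)^2}{r-t^2}.
\end{equation}

\begin{lemma}[proved in Appendix~\ref{app:sphere}]\label{lem:sphere}
Let $\pi$ be uniform on the sphere $\{w:\rho(w)=\rho\}$, where $\rho>0$. For every $b>0$,
\[
L_E(\hat W_b)\to\cT(b,\rho),\qquad F_S(b)\to\Phi(b,\rho)\triangleq\int_0^b\cT(v,\rho)\,dv .
\]
\end{lemma}

This is a standard calculation for spherical models~\cite{ktj}, and we do not claim it as new.

\section{Limits of Gibbs-based Information Criteria}

\subsection{Gibbs-based AIC}

We first show that, at each level of population risk, the uniform prior overfits the most.

\begin{theorem}[proved in Appendix~\ref{app:train}]\label{thm:train}
For every sequence of priors and all $b,\delta,\bar\rho\in(0,\infty)$,
\[
\Pr\Big[\rho(\hat W_b)\le\bar\rho\ \text{ and }\ L_E(\hat W_b)\le\cT\big(b,\rho(\hat W_b)\big)-\delta\Big]\to0 .
\]
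\end{theorem}

\begin{proof}[Sketch of Proof]
The law of the features is invariant under rotations, even though the prior is not. If the claim fails, we add a penalty that concentrates four statistics of the posterior at a violating value. We then integrate by parts on the rotation group. One family of rotations shows that the draw must be more aligned with a certain ridge estimator than a draw under the uniform prior would be. A second family shows that this is impossible.
\end{proof}

By Lemma~\ref{lem:sphere}, the bound is attained for every $b$ and $\rho$. Jensen's inequality already shows that the uniform prior has the smallest expected $F_S(b)$ among priors on a sphere. Theorem~\ref{thm:train} orders the \emph{derivatives} of these curves, which is what allows us to compare two noise levels.

The generalization gap of $\hat W_b$ in log-loss is $(L_P-L_E)(\hat W_b)/\sigma^2$. Its mean is the penalty in $\mathrm{AIC}^+$, which is asymptotically $p/n$ in the classical regime~\cite[Theorem 1]{cbw}.

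\begin{corollary}[proved in Appendix~\ref{app:train}]\label{cor:aic}
Let $\sigma=\tau$, and consider the sequences of priors for which $L_E(\hat W_b)\le\tau^2/2+o_P(1)$. If $r<1$, all of them satisfy
\[
\frac{L_P(\hat W_b)-L_E(\hat W_b)}{\sigma^2}\le\frac r{1-r}+o_P(1),
\]
and equality is attained. If $r\ge1$, no finite constant can replace $r/(1-r)$.
\end{corollary}

The constant agrees with the limit of the small-sample corrected AIC penalty for least squares~\cite{hurvich}.

\subsection{Gibbs-based BICs}

For a regular $F$ and $b>0$, define the \emph{compatible set} $\cR_F(b)$ to consist of all $\rho\ge0$ such that
\begin{align}
F'(b)&\le\cT(0,\rho),\label{equ:c1}\\
\int_a^\infty\big(\cT(v,\rho)-F'(b)\big)_+\,dv&\le\kappa(a,b)\qquad\text{for all }a\in[0,b].\label{equ:c2}
\end{align}
This set is compact (Appendix~\ref{app:main}) and depends only on $F$, $b$, $r$ and $\tau$. Condition~\eqref{equ:c1} says that the training loss is at most the population risk. Condition~\eqref{equ:c2} compares two areas above the level $F'(b)$ and to the right of $a$: the one under $\cT(\cdot,\rho)$ and the one under $F'$. Our main result is that these are the only constraints.

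\begin{theorem}[proved in Appendix~\ref{app:main}]\label{thm:main}
Let $F$ be regular.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If a sequence of priors has BIC curve $F$, then for every $b>0$ the set $\cR_F(b)$ is nonempty and
\[
\operatorname{dist}\big(\rho(\hat W_b),\cR_F(b)\big)\to0 .
\]
\item Conversely, suppose that $\cR_F(b)$ is nonempty for every $b>0$. Let $\cB\subseteq(0,\infty)$ be any set, and let $R$ be a continuous function on $\cB$ with $R(b)\in\cR_F(b)$. Then there is a sequence of finitely supported priors with BIC curve $F$ such that $\rho(\hat W_b)\to R(b)$ for every $b\in\cB$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of Proof]
For (a), restrict the prior to a thin shell that carries posterior mass at $b$. Theorem~\ref{thm:train} forces the contribution of this shell to the partition function to grow at a minimum rate as $b$ is lowered. Since it cannot exceed the whole partition function, we obtain~\eqref{equ:c2}. For (b), place random points on a sphere, just enough of them for the best to have training loss $F'(b)$. These points can be weighted so that they dominate the posterior at $b$, and~\eqref{equ:c2} says that they leave the BIC curve unchanged.
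\end{proof}

\begin{corollary}\label{cor:minimax}
Let $F$ be a regular BIC curve, and let $\rho_-$ and $\rho_+$ be the smallest and largest elements of $\cR_F(b)$. Any estimator of $\rho(\hat W_b)$ whose limit depends only on $(F,b,r,\tau)$ has limiting error at least $(\rho_+-\rho_-)/2$ for some priors with BIC curve $F$. The midpoint $(\rho_++\rho_-)/2$ has limiting error at most this value for all of them.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(b) with $\cB=\{b\}$ to each of $\rho_-$ and $\rho_+$. The second claim follows from part (a).
\end{proof}

\begin{remark}
The case $a=0$ of~\eqref{equ:c2} is a bound of PAC-Bayes type: the KL penalty must pay for the rarity of points on the sphere that fit the data so well. The case $a=b$ is Theorem~\ref{thm:train}. The constraints with $a>0$ are essential. For example, the KL penalty diverges in the diffuse limit of Theorem~\ref{thm:gauss}(b) below, while for $r<1$ the compatible set remains inside $(0,2\tau^2r/(1-r))$.
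\end{remark}

\section{The Gaussian Prior of the Over-Parameterized RF Model}

\subsection{Gaussian Counterpart of the Random Feature Model}

The closed-form BIC in~\cite[Theorem 3]{cbw} is derived for activations whose feature matrix has the same limiting spectrum as a matrix with independent Gaussian entries~\cite{pennington}. Those features are asymptotically uncorrelated with a linear target. The Gaussian counterpart of that setting is therefore~\eqref{equ:model} with $w^*=0$ and $\tau^2=\E y^2$.

We consider the prior $\cN(w^*,(n\alpha)^{-1}I_p)$ with $\alpha>0$. For $w^*=0$, this is the prior of~\cite{cbw} with $\lambda=\alpha\sigma^2$. Appendix~\ref{app:gauss} shows that it has a regular BIC curve $F_\alpha$, and that its excess risk converges to
\begin{equation}\label{equ:ridge}
\rho_\alpha(b)=\frac{\sigma^2t}{1-t}+q(t),\qquad\text{where } t\in(0,\min\{1,r\})\text{ solves }\ \frac{(1-t)(r-t)}t=\lambda .
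\end{equation}

\subsection{Risks Compatible with Its BIC}

Let $\rho_{\max}\triangleq2\tau^2r/(1-r)$ if $r<1$, and $\rho_{\max}\triangleq\infty$ if $r\ge1$.

\begin{theorem}[proved in Appendix~\ref{app:gauss}]\label{thm:gauss}\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item With $t$ as in~\eqref{equ:ridge}, the risk $\rho_\alpha(b)$ is the largest element of $\cR_{F_\alpha}(b)$ if
\begin{equation}\label{equ:switch}
\sigma^2\ge\frac{2\tau^2r(1-t)(r-t)}{(r-t^2)^2},
\end{equation}
and it is the smallest element otherwise.
\item For every $\alpha>0$, we have $\cR_{F_\alpha}(\tau^{-2})\subset(0,\rho_{\max})$. Conversely, for every compact $J\subset(0,\rho_{\max})$, there are $\alpha_0>0$ and an open interval $\cB\ni\tau^{-2}$ such that $J\subseteq\cR_{F_\alpha}(b)$ for all $\alpha\le\alpha_0$ and $b\in\cB$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:main}(b), every continuous function from $\cB$ to $J$ is then the risk curve of priors whose BIC agrees in the limit with that of the Gaussian prior at all noise levels.

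\section{Discussion}

\textbf{Extent of the mismatch}
Fix finitely many ratios $r_1,\dots,r_k\ge1$ and any positive numbers $\rho_1,\dots,\rho_k$. For small $\alpha$, Theorem~\ref{thm:gauss}(b) provides priors with the Gaussian BIC curve at each $r_j$ and with excess risk $\rho_j$ at $\sigma=\tau$. By~\eqref{equ:kappa}, they also reproduce the training loss and the KL penalty. The test error can thus rise and fall with model size in any pattern while both terms of $\mathrm{BIC}^+$ are unchanged. In particular, the similar trends of the two penalties observed in~\cite{cbw} do not extend to general priors.

\textbf{What the BIC reveals about double-descent}
At $r=1$, the right side of~\eqref{equ:switch} is $2\tau^2/(1+t)^2>\tau^2/2$. Hence, for $\sigma^2\le\tau^2/2$, no prior with BIC curve $F_\alpha$ has a lower risk than the Gaussian prior, and the curve certifies the full height of the peak. For $r\ne1$ and small $\lambda$, the inequality~\eqref{equ:switch} holds instead, and the Gaussian prior is the worst prior with its curve.

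\textbf{Scope}
We prove these results for Gaussian features only, and make no universality claim for nonlinear random features. The extremal priors are centered at $w^*$ and can have exponentially many atoms, so they serve as worst cases and not as learning methods. The lower bound applies to criteria determined by the limiting BIC curve. It does not restrict methods, such as cross-validation, that use the losses of individual samples.

\appendix

\section{Proof of Lemma~\ref{lem:sphere}}\label{app:sphere}

Let $X\in\R^{n\times p}$ be the feature matrix and $\varepsilon\in\R^n$ the noise vector. Put $M=X^\top X/n$ and $h=\tau X^\top\varepsilon/n$. Then $L_E(w^*+u)=H(u)$, where
\[
H(u)\triangleq\frac{\|\tau\varepsilon-Xu\|^2}{2n}=\frac12u^\top Mu-h^\top u+\frac{\tau^2\|\varepsilon\|^2}{2n}.
\]

\paragraph{Random matrix limits}
We use the following facts~\cite{bai}. The extreme eigenvalues of $M$ converge to $\lambda_0\triangleq(1-\sqrt r)_+^2$ and $(1+\sqrt r)^2$. The spectral distribution of $M$ converges to the Marchenko--Pastur law. For $z>-\lambda_0$, the limit $g(z)$ of $\frac1n\tr(M+zI)^{-1}$ is the branch of $z=r/g-1/(1+g)$ that is positive and vanishes as $z\to\infty$.

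Substituting $g=t/(1-t)$ gives
\[
z=z(t)\triangleq\frac{(1-t)(r-t)}t,\qquad z'(t)=-\frac{r-t^2}{t^2}.
\]
This is a decreasing bijection from $(0,\min\{1,\sqrt r\})$ onto $(-\lambda_0,\infty)$. Write $K=M+zI$ and $m=K^{-1}h$. Then $\frac1n\tr(MK^{-1})\to r-zg=t$ and $\frac1n\tr(MK^{-2})\to-1/z'(t)$. Given $X$, the quadratic form $h^\top K^{-j}h$ has mean $\frac{\tau^2}n\tr(MK^{-j})$ and variance $O(1/n)$, on an event of probability tending to one. Therefore
\begin{equation}\label{equ:mp}
\frac1n\tr K^{-1}\to\frac t{1-t},\qquad h^\top m\to\tau^2t,\qquad\|m\|^2\to q(t).
\end{equation}
The left sides are monotone in $z$, so the convergence is locally uniform in $z$. We can thus choose sets $\Omega_n$ of pairs $(X,\varepsilon)$, with probability tending to one, that have the following property. Along every sequence of points of $\Omega_n$, the extreme eigenvalues converge as above, $\|\varepsilon\|^2/n\to1$, and~\eqref{equ:mp} holds for every $z>-\lambda_0$. We call such a sequence \emph{typical}.

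Now fix $b,\rho>0$, and set $t=t(b,\rho)$, $z=z(t)$, $q=q(t)$ and $\chi=\rho-q>0$. Along a typical sequence, $\|K\|$, $\|K^{-1}\|$ and $\|h\|$ are bounded for large $n$, and by~\eqref{equ:t},
\begin{equation}\label{equ:chi}
\tfrac1n\tr K^{-1}\to b\chi,\qquad\|m\|^2\to q .
\end{equation}
Substituting~\eqref{equ:t} and comparing with~\eqref{equ:T2} gives $2\cT(b,\rho)=\tau^2(1-t)-z\rho+r/b$. Expanding the square then yields, uniformly in $u$,
\begin{equation}\label{equ:square}
(u-m)^\top K(u-m)=\frac rb+2\big(H(u)-\cT(b,\rho)\big)+z\big(\|u\|^2-\rho\big)+o(1).
\end{equation}

\paragraph{Proof of the lemma}
Work along a typical sequence, and let $\gamma=\cN(m,(nbK)^{-1})$. Under $\gamma$, we have $\|u\|^2\to q+\chi=\rho$, and $nb\,(u-m)^\top K(u-m)$ is chi-squared with $p$ degrees of freedom. On the sphere $\mathbb S=\{\|u\|^2=\rho\}$, the density of $\gamma$ is proportional to $e^{-nbH}$.

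For $A\subseteq\mathbb S$ and $0<\eta<1/2$, put $A^\eta=\{su:u\in A,\ |s-1|\le\eta\}$. The log-density of $\gamma$ is $O(n)$-Lipschitz on bounded sets. Polar coordinates therefore give
\[
P_b(w^*+A)\le e^{Cn\eta}\,\gamma(A^\eta)/\gamma(\mathbb S^\eta),
\]
with $C$ independent of $n$ and $\eta$. Let $A$ be the part of $\mathbb S$ on which $|(u-m)^\top K(u-m)-r/b|>\delta$. For small $\eta$, this deviation exceeds $\delta/2$ throughout $A^\eta$. The chi-squared tail bound then gives $\gamma(A^\eta)\le e^{-cn}$ for large $n$, with $c>0$ independent of $\eta$. Since $\gamma(\mathbb S^\eta)\to1$, choosing $\eta<c/C$ shows that $P_b(w^*+A)\to0$.

By~\eqref{equ:square}, $L_E(\hat W_b)\to\cT(b,\rho)$. As $H$ is uniformly bounded on $\mathbb S$, also $F_S'(b)\to\cT(b,\rho)$. Integrating in $b$ and using bounded convergence gives $F_S(b)\to\Phi(b,\rho)$.\qed

\section{Proofs of Theorem~\ref{thm:train} and Corollary~\ref{cor:aic}}\label{app:train}

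\subsection{Proof of Theorem~\ref{thm:train}}

If the ball $\{\rho(w)\le\bar\rho\}$ has positive prior mass, conditioning the prior on it can only increase the probability in question. We may therefore regard $\pi$ as a law for $\theta=w-w^*$ on $\{\|\theta\|^2\le\bar\rho\}$.

Let $O$ be Haar distributed on $SO(p)$ and independent of $(X,\varepsilon)$. Replacing $X$ by $XO$ does not change the law of the data, and it turns the empirical risk into $H(u)$ with $u=O\theta$. Suppose the theorem fails. Along a subsequence, we can then fix a typical sequence $(X,\varepsilon)$ for which the event
\[
H(u)\le\cT(b,\|u\|^2)-\delta
\]
has probability bounded away from zero. From now on $H$ is deterministic, and the only randomness is in $O$ and the posterior draw.

Pass to a subsequence along which the bounded vector $(H(u),\|u\|^2)$ converges in law. The support of the limit contains a point $(\ell,\rho)$ with
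\begin{equation}\label{equ:bad}
\ell<\cT(b,\rho).
\end{equation}
We have $\rho>0$, because $H$ is uniformly Lipschitz on the ball and $H(0)\to\tau^2/2=\cT(b,0)$. Define $z,K,m,q,\chi$ from $(b,\rho)$ as in Appendix~\ref{app:sphere}, and put
\[
\Gamma=K^{-1},\qquad G(u)=K(u-m)=\nabla H(u)+zu,\qquad
\psi(u)=\big(H(u),\ \|u\|^2,\ m^\top u,\ m^\top G(u)\big).
\]
Along a further subsequence, $\psi(u)$ converges in law. The support of the limit is compact, so it contains a point of the form $\psi_0=(\ell,\rho,s,s')$.

\paragraph{Step 1: localization}
Let $\varphi(u)=\|\psi(u)-\psi_0\|^2$ and $V=n(bH+\varphi)$. Define
\[
Z(O)=\int e^{-nbH(O\theta)}\pi(d\theta),\qquad\tilde Z(O)=\int e^{-V(O\theta)}\pi(d\theta),\qquad Y=\frac1n\log\frac{\tilde Z}{Z}\le0 .
\]
Fix $\eta>0$. Since $\psi_0$ is in the limiting support, there is $c_\eta>0$ such that, for large $n$, the posterior mass of $\{\varphi<\eta\}$ is at least $c_\eta$ with probability at least $c_\eta$. On that event, $Y\ge-\eta+\frac1n\log c_\eta$.

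A function on $SO(p)$ that is $L$-Lipschitz in the Frobenius norm has variance $O(L^2/p)$ under Haar measure~\cite[Chapter 5]{meckes}. Both $H$ and $\varphi$ are uniformly Lipschitz on the ball, so $Y$ is $O(1)$-Lipschitz and its variance tends to zero. Together with the previous paragraph, this shows that $Y\to0$.

Write $\langle\cdot\rangle$ and $\Cov$ for the mean and covariance under the measure $e^{-V(O\theta)}\pi(d\theta)/\tilde Z(O)$. Write $\E$ for the average over $O$. Since $\langle\mathbf 1\{\varphi\ge\eta\}\rangle\le e^{-n(\eta+Y)}\to0$ for each $\eta>0$, and $\|\nabla\varphi\|^2=O(\varphi)$, we obtain
\begin{equation}\label{equ:local}
\E\langle\|\psi-\psi_0\|^2\rangle\to0,\qquad\E\langle\|\nabla\varphi\|^2\rangle\to0 .
\end{equation}

For an antisymmetric matrix $A$, let $D_Af(u)=\nabla f(u)^\top Au$. The law of $O$ is invariant under $O\mapsto e^{\eta A}O$. Differentiating $\E\log\tilde Z$ and $\E\langle f\rangle$ at $\eta=0$ gives, for every smooth $f$,
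\begin{equation}\label{equ:ibp}
\E\langle D_AV\rangle=0,\qquad\E\langle D_Af\rangle=\E\Cov(f,D_AV).
\end{equation}
Because $u^\top Au=0$, we have for every $\zeta\in\R$
\begin{equation}\label{equ:DV}
D_AV=n\big(b(G-\zeta u)+\nabla\varphi\big)^\top Au .
\end{equation}

\paragraph{Step 2: the overlap satisfies $s>q$}
Let $A=\xi\xi'^\top-\xi'\xi^\top$, where $\xi$ and $\xi'$ are independent $\cN(0,\Gamma)$ vectors. Direct computation gives, for all vectors $x$ and $u$,
\begin{gather*}
\E_A(x^\top Au)^2=2\big[(x^\top\Gamma x)(u^\top\Gamma u)-(x^\top\Gamma u)^2\big],\\
\E_A\,(Au)^\top K(Au)=2(p-1)\,u^\top\Gamma u,\qquad\E_AA^2=2\Gamma^2-2(\tr\Gamma)\Gamma .
\end{gather*}
Apply~\eqref{equ:ibp} to $f=G^\top Au$, for which $D_Af=(Au)^\top K(Au)+G^\top A^2u$. By~\eqref{equ:DV}, $D_AV=nbf+n\nabla\varphi^\top Au$. Bound the variance of $f$ by its second moment, and control the term containing $\nabla\varphi$ by Cauchy--Schwarz and~\eqref{equ:local}. This gives
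\[
\E_A\E\langle D_Af\rangle\le nb\,\E_A\E\langle f^2\rangle+o(n).
\]
After division by $2n$, this reads
\[
\frac pn\,\E\langle u^\top\Gamma u\rangle-\frac{\tr\Gamma}n\,\E\langle G^\top\Gamma u\rangle
\le b\,\E\big\langle(G^\top\Gamma G)(u^\top\Gamma u)-(G^\top\Gamma u)^2\big\rangle+o(1).
\]
All quantities inside the brackets are bounded. By~\eqref{equ:local} and~\eqref{equ:square},
\[
G^\top\Gamma u=(u-m)^\top u\to\rho-s,\qquad G^\top\Gamma G\to\frac rb+2\big(\ell-\cT(b,\rho)\big).
\]
Using also~\eqref{equ:chi} and $\rho-\chi=q$, we arrive at
\[
(\rho-s)(q-s)\le2\big(\ell-\cT(b,\rho)\big)\,\E\langle u^\top\Gamma u\rangle+o(1).
\]
Since $u^\top\Gamma u\ge\|u\|^2/\|K\|$ and $\rho>0$, the right side is eventually negative by~\eqref{equ:bad}. As $q<\rho$, it follows that $s>q>0$.

\paragraph{Step 3: the inequality $s>q$ is impossible}
Put $\zeta=s'/s$ and $\tilde G=G-\zeta u=(K-\zeta I)u-h$. By~\eqref{equ:local}, $m^\top\tilde G\to0$. For $k\in\R^p$, take $A=km^\top-mk^\top$. Then~\eqref{equ:DV} becomes
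\begin{equation}\label{equ:DV2}
\tfrac1nD_AV=k^\top\big(bs\,\tilde G+d(u)\big),
\end{equation}
where
\[
d(u)=b(m^\top u-s)\tilde G-b(m^\top\tilde G)u+(m^\top u)\nabla\varphi-(m^\top\nabla\varphi)u .
\]
The vector $d$ does not depend on $k$, and $\E\langle\|d\|^2\rangle\to0$. Let $\bar u=\E\langle u\rangle$, so that $m^\top\bar u\to s$.

\emph{Suppose $\zeta<0$.} The first identity in~\eqref{equ:ibp} holds for all $k$, so $\|(K-\zeta I)\bar u-h\|\to0$. The matrices $K-\zeta I\succeq K\succ0$ commute. Hence
\[
m^\top\bar u=h^\top K^{-1}(K-\zeta I)^{-1}h+o(1)\le h^\top K^{-2}h+o(1)=q+o(1),
\]
which contradicts $s>q$.

\emph{Suppose $\zeta\ge0$.} In the second identity of~\eqref{equ:ibp}, let $k$ be the $j$th coordinate vector and $f=(\Gamma u)_j$. Sum over $j$ and divide by $n$. The left side becomes
\[
\tfrac1n\E\big\langle(\tr\Gamma)\,m^\top u-m^\top\Gamma u\big\rangle\to b\chi s .
\]
Let $\Sigma=\E\Cov(u)\succeq0$. By~\eqref{equ:DV2} and Cauchy--Schwarz, the right side becomes
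\[
bs\tr\big((I-\zeta\Gamma)\Sigma\big)+o(1)\le bs\tr\Sigma+o(1).
\]
Thus $\tr\Sigma\ge\chi-o(1)$. On the other hand,
\[
\tr\Sigma\le\E\langle\|u\|^2\rangle-\|\bar u\|^2\le\E\langle\|u\|^2\rangle-\frac{(m^\top\bar u)^2}{\|m\|^2}\to\rho-\frac{s^2}q<\rho-q=\chi .
\]
Both cases lead to a contradiction, which proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:aic}}

At $b=\tau^{-2}$, equations~\eqref{equ:t} and~\eqref{equ:T2} give
\begin{align}
\frac{2\cT(b,\rho)}{\tau^2}&=1-\frac{t(1-t)(r-t)}{r-t^2},\label{equ:well}\\
\frac{\cT(0,\rho)-\cT(b,\rho)}{\tau^2}&=\frac12\Big[\frac{t^2}{1-t}+\frac{rt(2-t)}{r-t^2}\Big].\label{equ:gap}
\end{align}
Let $r<1$. Then $\lambda_0>0$, so the hypothesis on $L_E$ confines $\rho(\hat W_b)$ to a fixed bounded interval with probability tending to one. Theorem~\ref{thm:train} gives
\[
\cT\big(b,\rho(\hat W_b)\big)\le L_E(\hat W_b)+o_P(1)\le\tau^2/2+o_P(1).
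\]
By~\eqref{equ:well}, $t(b,\rho(\hat W_b))\le r+o_P(1)$. The first inequality also bounds the generalization gap by~\eqref{equ:gap}, up to $o_P(1)$. That expression increases with $t$ and equals $r/(1-r)$ at $t=r$. By Lemma~\ref{lem:sphere}, equality holds for the uniform prior with $t=r$, that is, with $\rho=2\tau^2r/(1-r)$.

If $r\ge1$, then~\eqref{equ:well} shows that every uniform prior satisfies the hypothesis. As $\rho\to\infty$, we have $t\to1$, and~\eqref{equ:gap} diverges.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For fixed $w$, the residuals are independent $\cN(0,\tau^2+\rho(w))$ variables, so
\begin{equation}\label{equ:annealed}
\E\,e^{-nbL_E(w)}\le\big(1+b\rho(w)\big)^{-n/2}.
\end{equation}
With Markov's inequality and Lemma~\ref{lem:sphere}, this gives $\Phi(b,\rho)\ge\frac12\log(1+b\rho)$. Condition~\eqref{equ:c2} at $a=0$ implies $\Phi(b,\rho)\le F(b)$, so $\cR_F(b)$ is bounded. It is closed by the continuity of $\cT$ and Fatou's lemma.

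\subsection{Necessity}

Choose $\bar\rho$ with $\frac12\log(1+b\bar\rho)>F(b)$. By~\eqref{equ:annealed} and Markov's inequality, $P_b\{\rho(w)>\bar\rho\}\to0$. The laws of $\rho(\hat W_b)$ are therefore tight. It suffices to show that every point $\rho$ in the support of a subsequential limit belongs to $\cR_F(b)$.

Work along that subsequence, fix $\eta>0$, and define
\[
A=\{w:|\rho(w)-\rho|<\eta\},\qquad F_A(v)=-\frac1n\log\int_Ae^{-nvL_E}\,d\pi .
\]
The function $F_A$ is concave and satisfies $F_A\ge F_S$. There is $c_\eta>0$ such that the event $\mathcal E=\{P_b(A)\ge c_\eta\}$ has probability at least $c_\eta$ for large $n$. On $\mathcal E$, we have $F_A(b)=F(b)+o_P(1)$. Concavity then gives, on $\mathcal E$ and for each $\delta\in(0,b)$,
\[
\frac{F(b+\delta)-F(b)}\delta-o_P(1)\le F_A'(b)\le\frac{F(b)-F(b-\delta)}\delta+o_P(1).
\]
Hence $F_A'(b)=F'(b)+o_P(1)$ on $\mathcal E$.

The derivative $F_A'(0)$ is the average of $L_E$ under the prior conditioned on $A$. Its mean is at most $(\tau^2+\rho+\eta)/2$, and its variance is $O(1/n)$. Since $F_A'(b)\le F_A'(0)$, letting $\eta\to0$ proves~\eqref{equ:c1}.

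Let $\cT_\eta(v)$ be the minimum of $\cT(v,\rho')$ over $\rho'\ge0$ with $|\rho'-\rho|\le\eta$. Apply Theorem~\ref{thm:train} to the prior conditioned on $A$. Since $L_E\ge0$, it gives $\E(\cT_\eta(v)-F_A'(v))_+\to0$ for each $v>0$. By bounded convergence, for $0\le a\le c$,
\[
F_A(c)-F_A(a)\ge\int_a^c\cT_\eta(v)\,dv-o_P(1).
\]
We also have $F_A(a)\ge F(a)-o_P(1)$. On $\mathcal E$, the tangent to $F_A$ at $b$ gives $F_A(c)\le F(b)+(c-b)F'(b)+o_P(1)$. Since the probability of $\mathcal E$ stays away from zero, these three bounds imply the deterministic inequality
\[
\int_a^c\big(\cT_\eta(v)-F'(b)\big)\,dv\le\kappa(a,b).
\]
Let $\eta\to0$ and take the supremum over $c\ge a$. As $\cT(\cdot,\rho)$ is nonincreasing, the result is~\eqref{equ:c2}.\qed

\subsection{Construction}

The building block is a random energy model on a sphere.

\begin{lemma}\label{lem:code}
Let $\rho,c\ge0$ and $I(v)=\int_0^v(\cT(v',\rho)-\cT(v,\rho))\,dv'$. Draw $N=\lceil e^{nI(c)}\rceil$ points $w_1,\dots,w_N$ uniformly from $\{\rho(w)=\rho\}$, independently of each other and of $S$. Then, uniformly for $a$ in bounded subsets of $[0,\infty)$,
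\[
\frac1n\log\sum_{i=1}^Ne^{-naL_E(w_i)}\to-a\,\cT(c,\rho)+\int_a^\infty\big(\cT(v,\rho)-\cT(c,\rho)\big)_+\,dv .
\]
\end{lemma}

\begin{proof}
If $\rho=0$ or $c=0$, then $N=1$ and the claim is the law of large numbers. Otherwise, suppress $\rho$ from the notation. The function $I(v)=\Phi(v)-v\cT(v)$ is strictly increasing. The claimed limit equals $I(c)-\Phi(a)$ for $a\le c$, and $-a\cT(c)$ for $a\ge c$.

For $a\le c$, the upper bound follows from Markov's inequality given $S$, together with Lemma~\ref{lem:sphere}. For $a>c$, it follows from $\sum_ie^{-naL_E(w_i)}\le(\sum_ie^{-ncL_E(w_i)})^{a/c}$.

For the lower bound, fix $v\in(0,c)$ and $\delta>0$ with $v\delta<I(c)-I(v)$. Under the uniform prior, the set $\{|L_E-\cT(v)|\le\delta\}$ has $P_v$-mass tending to one, by Lemma~\ref{lem:sphere}. Its uniform measure is therefore at least $e^{-n(I(v)+v\delta+o_P(1))}$. Given $S$, the number of points $w_i$ in this set is binomial with an exponentially large mean. It exceeds half of that mean with probability tending to one. Hence
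\[
\frac1n\log\sum_ie^{-naL_E(w_i)}\ge I(c)-I(v)-a\cT(v)-(v+a)\delta-o_P(1).
\]
Let $\delta\to0$ and then $v\to\min\{a,c\}$. Uniformity holds because the functions are monotone in $a$ and the limit is continuous.
\end{proof}

\paragraph{One component}
Let $\rho\in\cR_F(b)$. Condition~\eqref{equ:c1} and the case $a=b$ of~\eqref{equ:c2} give $0<\cT(b,\rho)\le F'(b)\le\cT(0,\rho)$. Choose $c\in[0,b]$ with $\cT(c,\rho)=F'(b)$. Let $\nu_{b,\rho}$ be the measure that puts mass $e^{-n\kappa(0,b)}$ on each point of Lemma~\ref{lem:code}. Its \emph{exponent} $-\frac1n\log\int e^{-naL_E}d\nu_{b,\rho}$ converges to
\[
f_{b,\rho}(a)=F(a)+\kappa(a,b)-\int_a^\infty\big(\cT(v,\rho)-F'(b)\big)_+\,dv .
\]
The integral vanishes for $a\ge b$, and $\kappa\ge0$. With~\eqref{equ:c2}, this yields
\begin{equation}\label{equ:sandwich}
F(a)\le f_{b,\rho}(a)\le F(a)+\kappa(a,b)\qquad\text{for all }a\ge0,
\end{equation}
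with equality on the right when $a\ge b$.

\paragraph{A finite mixture}
Fix an integer $j\ge2$, and put $\eta=j^{-2}$ and $U_j=[1/j,j]$. A differentiable concave function has a continuous derivative, so $\kappa$ is uniformly continuous on $U_j^2$. We can therefore choose finite sets $\cB_j\subseteq\cB\cap U_j$ and $\cC_j\subset U_j$, with $1/j\in\cC_j$, such that:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item every $a\in\cB\cap U_j$ has some $b\in\cB_j$ with $|a-b|\le\eta$ and $\kappa(a,b)\le\eta^2$;
\item every $a\in U_j$ has some $b\in\cC_j$ with $\kappa(a,b)\le\eta^2$.
\end{itemize}
Pick any $\rho_b\in\cR_F(b)$ for each $b\in\cC_j$, and let the prior be proportional to
\[
\nu=\sum_{b\in\cB_j}e^{-n\eta b}\,\nu_{b,R(b)}+\sum_{b\in\cC_j}e^{-n\eta(j+1)}\,\nu_{b,\rho_b}.
\]
The second sum fixes the BIC curve, and the exponential factors break ties. The exponent of $\nu$ converges to the minimum $g_j(a)$ of the limiting exponents of its terms. By~\eqref{equ:sandwich} and $\kappa(0,1/j)\le F(1/j)$,
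\[
0\le g_j(a)-F(a)\le\eta^2+\eta(j+1)\quad(a\in U_j),\qquad0\le g_j(0)\le F(1/j)+\eta(j+1).
\]
The normalized prior has BIC curve $g_j-g_j(0)$, which tends to $F$ pointwise as $j\to\infty$.

Now let $a\in\cB\cap U_j$. The choice of $\cB_j$ gives $g_j(a)\le F(a)+\eta a+2\eta^2$. Call a term \emph{active} if its limiting exponent at $a$ is at most $F(a)+\eta a+3\eta^2$. The inactive terms carry exponentially small posterior mass at $a$. Since $3\eta<1$, no term of the second sum is active. By~\eqref{equ:sandwich}, an active term of the first sum satisfies
\[
b\le a+3\eta,\qquad\text{and}\qquad\kappa(a,b)\le\eta a+3\eta^2\ \text{ if }b\le a .
\]
By strict concavity, $\kappa(a,b)=\int_b^a(F'(b)-F'(v))\,dv$ is positive and decreasing in $b$ on $(0,a)$. For fixed $a$, the active values of $b$ therefore tend to $a$ as $j\to\infty$. Their atoms have excess risk exactly $R(b)$, which tends to $R(a)$.

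\paragraph{A single deterministic sequence}
By Lemma~\ref{lem:code} and averaging over the random points, there is an increasing sequence $(n_j)$ with the following property. For $n\ge n_j$, the points can be fixed so that, with probability at least $1-1/j$ over $S$, the exponent of every term of $\nu$ is within $\eta^2/4$ of its limit on all of $[0,j]$. Enlarge $n_j$ so that $(|\cB_j|+|\cC_j|)e^{-n_j\eta^2/2}\le1/j$. On the event above, the inactive terms then have total posterior mass at most $1/j$ at each $a\in\cB\cap U_j$. Using the $j$th mixture for $n_j\le n<n_{j+1}$ proves part (b).\qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Let $\mu$ be the limiting spectral distribution of $XX^\top/n$. A Gaussian integral gives
\begin{align*}
F_S(b)&=\frac1{2n}\log\det\Big(I+\frac{bXX^\top}{n\alpha}\Big)+\frac{b\tau^2}{2n}\,\varepsilon^\top\Big(I+\frac{bXX^\top}{n\alpha}\Big)^{-1}\varepsilon\\
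&\to F_\alpha(b)\triangleq\frac12\int\Big[\log\Big(1+\frac{bx}\alpha\Big)+\frac{b\tau^2}{1+bx/\alpha}\Big]\mu(dx).
\end{align*}
The integrand is concave in $b$, strictly so for $x>0$, and hence $F_\alpha$ is regular. The posterior of $w-w^*$ is $\cN(m,(nbK)^{-1})$ with $z=\alpha/b=\lambda$. By~\eqref{equ:mp}, the excess risk converges to~\eqref{equ:ridge}. By~\eqref{equ:square} and~\eqref{equ:kappa},
\begin{equation}\label{equ:onedge}
F_\alpha'(b)=\cT\big(b,\rho_\alpha(b)\big).
\end{equation}

\paragraph{Part (a)}
Theorem~\ref{thm:main}(a) shows that $\rho_\alpha(b)\in\cR_{F_\alpha}(b)$. By~\eqref{equ:c2} at $a=b$ and~\eqref{equ:onedge}, every $\rho\in\cR_{F_\alpha}(b)$ satisfies $\cT(b,\rho)\le\cT(b,\rho_\alpha(b))$. For fixed $b$, the risk $\rho$ is an increasing function of $t$.

The right side of~\eqref{equ:T2} is convex in $t$, because $x^2/y$ is jointly convex and nonincreasing in $y>0$, and $r-t^2$ is concave. It is a non-affine rational function, so it is strictly convex. Its derivative is
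\[
\sigma^2-\frac{2\tau^2r(1-t)(r-t)}{(r-t^2)^2}.
\]
If this is nonnegative at the value of $t$ in~\eqref{equ:ridge}, all larger values of $t$ are excluded. If it is negative, all smaller values are excluded.

\paragraph{Part (b)}
Put $b_0=\tau^{-2}$ and $t_*=\min\{1,r\}$. The map $\rho\mapsto t(b_0,\rho)$ sends $(0,\rho_{\max})$ onto $(0,t_*)$. By~\eqref{equ:well}, $\cT(b_0,\rho)<\tau^2/2$ holds exactly for $\rho\in(0,\rho_{\max})$. By~\eqref{equ:ridge} and~\eqref{equ:onedge}, $F_\alpha'(b_0)<\tau^2/2$. Since every compatible $\rho$ has $\cT(b_0,\rho)\le F_\alpha'(b_0)$, the first claim follows.

As $\alpha\to0$, the solution of~\eqref{equ:ridge} tends to $t_*$. By~\eqref{equ:T2} and~\eqref{equ:onedge}, locally uniformly in $v>0$,
\[
F_\alpha'(v)\to\ell_*(v)\triangleq\frac12\Big[\frac{t_*}v+\tau^2(1-t_*)\Big].
\]
For $\rho\in J$ and $0<v\le b_0$, we have $0<t\triangleq t(v,\rho)<t_*$. Using $1/v\ge\tau^2$,
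\[
2\big(\ell_*(v)-\cT(v,\rho)\big)\ge\tau^2\Big[1-t-\frac{r(1-t)^2}{r-t^2}\Big]=\frac{\tau^2t(1-t)(r-t)}{r-t^2}>0 .
\]
Choose $v_0\in(0,b_0)$ with $\ell_*(v_0)>\max_{\rho\in J}\cT(0,\rho)$. By compactness, there is $b_1>b_0$ such that $\ell_*(v)-\cT(v,\rho)$ has a positive minimum on $[v_0,b_1]\times J$. For small $\alpha$, it follows that
\[
\cT(v,\rho)\le F_\alpha'(v)\qquad\text{for all }v\in(0,b_1]\text{ and }\rho\in J.
\]
On $[v_0,b_1]$ this holds by uniform convergence, and for $v<v_0$ it holds because $F_\alpha'(v)\ge F_\alpha'(v_0)\ge\cT(0,\rho)$. Consequently, for $0<b\le b_1$ and $a\in[0,b]$,
\[
\int_a^\infty\big(\cT(v,\rho)-F_\alpha'(b)\big)_+\,dv\le\int_a^b\big(F_\alpha'(v)-F_\alpha'(b)\big)\,dv=\kappa(a,b),
\]
which is~\eqref{equ:c2}. Finally, $\ell_*(b_0)=\tau^2/2<\min_{\rho\in J}\cT(0,\rho)$. Hence~\eqref{equ:c1} holds for all $b$ in a fixed neighborhood of $b_0$ and all sufficiently small $\alpha$.\qed

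\end{document}
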